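# A Short Proof of the Complexity Bound for Linkage Discovery by Limited Probing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the randomized algorithm of Heckendorn and Wright that recovers the Walsh coefficients of a black box function on binary strings of length $L$. They proved that it uses $O(L^2\log L)$ function evaluations on average when the function has $O(L)$ randomly placed subfunctions of bounded order. Choi, Jung, and Moon later obtained the bound in the worst case from the Kruskal–Katona theorem. We give a self-contained proof that needs neither a random model nor extremal set theory. It rests on a count familiar from data mining: every nonempty mask that is tested is an accepted mask with one bit added. The bound holds for every such function and on every run, even when all probes take their backgrounds from one population.

## 1 Introduction

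A fitness function of bounded epistasis is a sum of subfunctions that each read only a few bits. The linkage discovery problem is to find out which bits interact, using function evaluations alone. The algorithm of (Heckendorn and Wright, 2004) does this by testing sets of bit positions, called masks, in order of increasing size. It then computes all of the Walsh coefficients. The main result of that paper, its Corollary 21, bounds the expected number of evaluations by $O(L^2\log L)$ for a random function with $O(L)$ subfunctions of fixed order.

The work in the existing proofs goes into counting the masks that are tested and then rejected. This paper shows that a crude count is enough. Only $O(L)$ masks can be accepted, each accepted mask gives rise to at most $L$ tests, and each test costs $O(\log L)$ evaluations. The complete proof, including the correctness of the algorithm, is in Sections 4 and 5. Section 6, which the main result does not use, gives short proofs of two finer counts.

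## 2 Background

Munetomo and Goldberg (Munetomo and Goldberg, 1999) detected linkage by perturbing pairs of bits. Kargupta and Park (Kargupta and Park, 2001) computed the Walsh coefficients of a function of epistasis at most $k$ with $O(L^k)$ evaluations. Heckendorn and Wright generalized both methods. To bound the cost, they computed by inclusion/exclusion the probability that a mask is tested in vain. They then found its asymptotics from a binomial expansion, an identity for alternating sums, and a tail estimate (their Lemma 14 through Theorem 20).

The closest later work is (Choi et al., 2009). It bounds the cost for arbitrary functions of bounded epistasis by means of the Kruskal–Katona theorem, and deduces the $O(L^2\log L)$ bound when there are $O(L)$ hyperedges. The worst-case form of the result is therefore due to those authors.

Other algorithms need fewer evaluations. See (Streeter, 2004) for separable functions, (Choi et al., 2008) for general functions of bounded epistasis, and (Erginbas et al., 2026) for sparse polynomials whose coefficients do not cancel. Our subject is the original algorithm.

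The count we use comes from frequent set mining. The traversal of Heckendorn and Wright has the same form as the levelwise search of (Agrawal and Srikant, 1994). The cost of that search was bounded by counting one-element extensions of accepted sets in (Mannila and Toivonen, 1997) and (Gunopulos et al., 1997). Our contribution is to observe that this count replaces both earlier analyses. The two facts about probes in Section 4 are Theorems 3 and 8 of Heckendorn and Wright, and the proof of the second is a condensed form of theirs. We prove both, so that no cited result is used in any proof.

## 3 Notation and Walsh Analysis

A bit string of length $L$ is identified with the set of positions in $\{0,\dots,L-1\}$ where it has a one. Such a set $m$ is also called a **mask**, and its **order** is $|m|$. The all-zeros string is $\emptyset$.

The **Walsh functions** $\psi_u(x)=(-1)^{|u\cap x|}$ form an orthogonal basis, so each real function on strings has a unique expansion

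$$f=\sum_u w_u\psi_u .$$

The numbers $w_u$ are its **Walsh coefficients**.

Let $k,s\ge1$. We call $f$ a **$(k,s)$-landscape** if there are masks $m_1,\dots,m_s$ of order at most $k$ such that every $u$ with $w_u\ne0$ is contained in some $m_i$. This covers every sum of $s$ subfunctions on at most $k$ bits each. In the **random model** of Heckendorn and Wright, $s=ML$ for a constant $M$, the $m_i$ are independent uniform masks of order $k$, and $f$ is otherwise arbitrary. Every outcome of that model is a $(k,ML)$-landscape.

## 4 Probes and the Linkage Hypergraph

Let $m$ be a mask and let $c$ be a string disjoint from $m$, called the **background**. The corresponding **probe** is

$$P(f,m,c)=2^{-|m|}\sum_{i\subseteq m}(-1)^{|i|}f(i\cup c).$$

It costs $2^{|m|}$ function evaluations.

**Lemma 1** *(Probe Expansion) For every mask $m$ and background $c$,*

$$P(f,m,c)=\sum_{u\supseteq m}w_u\psi_u(c).$$

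**Proof:** Since $\psi_u(i\cup c)=\psi_u(c)\prod_{t\in i}\psi_u(\{t\})$, we have

$$P(\psi_u,m,c)=\psi_u(c)\prod_{t\in m}\frac{1-\psi_u(\{t\})}{2}.$$

The factor for $t$ is $1$ if $t\in u$ and $0$ otherwise. Multiply by $w_u$ and sum over $u$. □

The **linkage hypergraph** of $f$ is

$$H=\{m : m\subseteq u\text{ for some }u\text{ with }w_u\neq0\},$$

and its members are **hyperedges**. We allow the empty hyperedge. Every subset of a hyperedge is a hyperedge. In a $(k,s)$-landscape each hyperedge lies in some $m_i$, so hyperedges have order at most $k$ and

$$|H|\le 2^ks. \tag{1}$$

The next lemma shows that the hyperedges are exactly the masks that have a nonzero probe.

**Lemma 2** *(One-Sided Error) Let $f$ be a $(k,s)$-landscape. If $m\notin H$, then $P(f,m,c)=0$ for every background $c$. If $m\in H$ and $c$ is a uniformly random background, then $P(f,m,c)\ne0$ with probability at least $2^{|m|-k}$.*

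**Proof:** The first claim is immediate from Lemma 1. For the second, choose a largest $u\supseteq m$ with $w_u\ne0$, and condition on $b=c\setminus u$. Evaluate $P(f,u,b)$ once by Lemma 1, and once by grouping the terms of its definition according to their bits in $u\setminus m$:

$$0\neq w_u=P(f,u,b)=2^{-|u\setminus m|}\sum_{d\subseteq u\setminus m}(-1)^{|d|}P(f,m,b\cup d).$$

Hence at least one of the equally likely backgrounds $b\cup d$ gives a nonzero probe. There are $2^{|u\setminus m|}\le 2^{k-|m|}$ of them. □

## 5 Detecting Linkage and Computing the Walsh Coefficients

A **child** of $m$ is a mask $m\cup\{t\}$ where $t$ is smaller than every position in $m$. A mask has at most $L$ children, and a nonempty mask has exactly one parent.

Figure 1 restates the algorithm of Heckendorn and Wright.[^1] Its parameters are positive integers $N_j$, the number of random backgrounds allowed for a mask of order $j$. The list $A$ of accepted masks also serves as the queue, so the traversal is breadth-first.

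```
TEST(a)
    p[a] ← P(f, a, ∅)
    probe a on up to N_|a| random backgrounds, stopping at a nonzero value
    if p[a] or one of these probes is nonzero then append a to A

TRAVERSE-HYPERGRAPH
    A ← empty list
    TEST(∅)
    for each m in A, first to last, do        // A grows during this loop
        for each child a of m do
            if every subset of a of order |a|−1 is in A then TEST(a)

COMPUTE-WALSH-COEFS
    for each m in A, last to first, do
        v[m] ← p[m] − (sum of v[u] over the proper supersets u of m in A)
    return A and v, with v taken to be 0 outside A
```

Figure 1: The two passes of the algorithm. Only the first pass evaluates $f$.

[^1]: We follow their text on two points where their printed pseudocode has slips: the empty mask joins the list when it is accepted, and the second pass solves their Equation 3. We count the all-zeros probe in addition to the random ones. Caching evaluations can only lower the cost.

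The backgrounds may be **fresh**, that is, drawn uniformly and independently for every probe. They may instead come from a **population** of independent uniform strings $x_1,x_2,\dots$, with mask $a$ using $x_1\setminus a,\ x_2\setminus a,\dots$. In both cases the backgrounds of any one mask are independent and uniform.

We say that a run **succeeds** if $A=H$ and $v[u]=w_u$ for every mask $u$.

### 5.1 Complexity Analysis

**Theorem 3** *(Cost and Correctness) Let $f$ be a $(k,s)$-landscape. Put $N=\max(N_0,\dots,N_{k+1})$ and $q_j=(1-2^{j-k})^{N_j}$ for $0\le j\le k$.*

*(a) Every run uses at most $2^{k+1}(N+1)(1+2^ksL)$ function evaluations.*

*(b) A run succeeds with probability at least $1-\sum_{m\in H}q_{|m|}$. With fresh backgrounds the probability is at least $\prod_{m\in H}(1-q_{|m|})$.*

**Proof:** (a) By Lemma 2, only hyperedges are accepted. Every tested mask other than $\emptyset$ is therefore a child of a hyperedge. So there are at most $1+L|H|\le1+2^ksL$ tests. Each makes at most $N+1$ probes, of order at most $k+1$.

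(b) Regard the backgrounds of all masks as drawn in advance. Call a hyperedge $m$ *missed* if all of its $N_{|m|}$ random backgrounds give zero. By Lemma 2 this has probability at most $q_{|m|}$. The union bound, or independence in the case of fresh backgrounds, shows that no hyperedge is missed with at least the stated probability. Suppose that none is missed.

Every hyperedge $a$ is then accepted, by induction on its order. The empty mask is always tested. If $a\neq\emptyset$, its subsets of order $|a|-1$ are hyperedges and so are accepted. Since the traversal is breadth-first, they are all in $A$ when the loop reaches the parent of $a$. In either case $a$ is tested, and it is accepted because it is not missed. Thus $A=H$.

Now $w_u=0$ outside $A$, and Lemma 1 with $c=\emptyset$ gives

$$w_m=p[m]-\sum_{u\in A,\ u\supsetneq m}w_u\qquad(m\in A).$$

This is the recurrence that COMPUTE-WALSH-COEFS solves from the highest order down, so $v[m]=w_m$. □

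**Corollary 4** *(Main Result) Fix $k$ and $0<\epsilon<1$, let $s=O(L)$, and take $N_j=\lceil 2^k\ln(2^ks/\epsilon)\rceil$ for all $j$. On every $(k,s)$-landscape, the algorithm finds the linkage hypergraph and all Walsh coefficients with probability at least $1-\epsilon$, and every run uses $O(L^2\log L)$ function evaluations. In particular, the expected number of evaluations in the random model is $O(L^2\log L)$.*

**Proof:** We have $q_j\le\exp(-2^{-k}N_j)\le\epsilon/(2^ks)$ and $N=O(\log L)$. Apply Theorem 3 and inequality (1). □

This completes the proof of the main result.

A small example shows that the crude count loses only a constant factor. For $f(x)=|x|$, a successful run accepts all $L$ single bits. It then tests all $\binom L2$ pairs, and every one of these probes is zero. With the $N_j$ of Corollary 4, it therefore makes $\Omega(L^2\log L)$ probes.

### 5.2 The Original Choice of Parameters

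Theorem 3 also covers the exact parameters of Heckendorn and Wright. Let $J=O(L)$ be a positive integer bounding the number of order-$j$ hyperedges, and let $0<\delta<1$ be the desired probability of detecting all of them. For $j<k$ their Theorem 9 prescribes

$$N_j=\left\lceil\frac{\ln(1-\delta^{1/J})}{\ln(1-2^{j-k})}\right\rceil\qquad\text{or}\qquad N_j=\left\lceil-2^{k-j}\ln(1-\delta^{1/J})\right\rceil .$$

For $j\ge k$ take $N_j=1$, so that $q_k=0$.

The first value is at most the second because $-\ln(1-x)\ge x$. Bernoulli's inequality gives $1-\delta^{1/J}\ge(1-\delta)/J$, so both are $O(\log L)$. Part (a) again gives $O(L^2\log L)$ evaluations.

Both values make $q_j\le1-\delta^{1/J}$. With fresh backgrounds, each order $j<k$ thus contributes a factor of at least $\delta$ to the product in part (b). This is their guarantee, and $\delta=1-\epsilon/k$ gives overall error at most $\epsilon$.

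With a population, each order contributes at most $J(1-\delta^{1/J})\le-\ln\delta$ to the sum in part (b). For $\delta=0.99$ this is less than $0.0101$. Their formula therefore remains valid, up to this small loss, in the population case, for which they gave only experimental evidence.

## 6 Finer Counts of the Tested Masks

The analysis of Heckendorn and Wright also shows that few tests are wasted above order 2. This information is not needed for Corollary 4, but it too has a short proof.

### 6.1 Random Landscapes

Call the $r$ subsets of order $r-1$ of an order-$r$ mask its **faces**. In the random model, a mask $a$ is of **type 2** if no $m_i$ contains $a$ but each face of $a$ lies in some $m_i$. Every tested mask either lies in some $m_i$ or is of type 2. Let $U_r$ be the probability that a given order-$r$ mask is of type 2, conditional on no $m_i$ containing it. The following is Theorem 20 of (Heckendorn and Wright, 2004).

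**Theorem 5** *(Type-2 Masks) Fix $k$, $M$ and $r$, let $s=ML$, and let $L\to\infty$. Then $U_1=1$,*

$$U_2\to1-2e^{-kM}+e^{-2kM},\qquad \binom L3U_3\to\frac{M^3k^3(k-1)^3}{6},$$

*and $\binom LrU_r\to0$ for $r>3$. Hence the expected number of type-2 masks of order $r$ is $O(L)$, $O(L^2)$, $O(1)$ and $o(1)$ in these four cases.*

**Proof:** For $r=1$ the only face is empty, so $U_1=1$. Let $a$ have order $r\ge2$. Under the conditioning, the $m_i$ are independent and uniform among the order-$k$ masks that do not contain $a$. Each contains at most one face, since the union of two faces is $a$. It contains a specified face with probability

$$Q=\frac{\binom{L-r}{k-r+1}}{\binom Lk-\binom{L-r}{k-r}},\qquad\text{and}\qquad L^{r-1}Q\to k(k-1)\cdots(k-r+2).$$

Binomial coefficients with a negative lower index are zero here.

For $r=2$ we get $U_2=1-2(1-Q)^s+(1-2Q)^s$, and $sQ\to kM$.

Let $r\ge3$. There are $(s)_r=s(s-1)\cdots(s-r+1)$ ways to assign distinct indices $i$ to the faces. The mask $a$ is of type 2 exactly when, for some assignment, each face lies in its assigned $m_i$. Therefore

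$$(s)_r\,Q^r(1-rQ)^{s-r}\ \le\ U_r\ \le\ (s)_r\,Q^r .$$

The right side is the union bound. The left side is the probability that every face lies in exactly one $m_i$. Since $sQ\to0$, it follows that

$$\binom LrU_r=(1+o(1))\frac{(ML^2Q)^r}{r!}.$$

Here $L^2Q$ tends to $k(k-1)$ for $r=3$ and to $0$ for $r>3$.

Finally, the expected number of type-2 masks of order $r$ is at most $\binom LrU_r$. □

### 6.2 Arbitrary Landscapes

A weaker form of this conclusion holds with no random model. Worst-case bounds of this kind were obtained from the Kruskal–Katona theorem in (Choi et al., 2009). The proof below instead adapts the standard argument that a graph with $h$ edges has at most $h^{3/2}$ triangles.

**Theorem 6** *(High-Order Tests) Every run tests at most $|H|^{3/2}$ masks of order 3 or more.*

**Proof:** Each such mask is a grandchild of a nonempty hyperedge $g$. Let $T_g$ be the number of tested grandchildren of $g$, and let $d_g$ be the number of children of $g$ in $H$.

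All faces of a tested mask are in $H$. A tested grandchild $g\cup\{x,y\}$ is determined by its faces $g\cup\{x\}$ and $g\cup\{y\}$, which are children of $g$. So $T_g\le d_g^2$. Deleting one fixed position of $g$ maps the tested grandchildren injectively into $H$. So $T_g\le|H|$.

Together these give $T_g\le d_g|H|^{1/2}$. Since a mask has at most one parent, $\sum_g d_g\le|H|$. □

For fixed $k$ and $s=O(L)$, all but $O(L^{3/2})$ of the tests are thus tests of pairs.

## 7 Conclusions

The $O(L^2\log L)$ bound for linkage discovery by limited probing follows from two properties of the algorithm. It accepts only hyperedges, and it extends accepted masks one bit at a time. Neither property depends on where the subfunctions are placed, so the proof needs no estimate of how they overlap. The same argument gives the bound on every run and covers backgrounds drawn from a population. The exact limits for the random model can be recovered separately from a two-sided counting estimate.
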